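# Safe Natural Policy Gradients with Learned Variance Cannot Slide Along Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-region methods for safe reinforcement learning, including CPO, TRPO-Lagrangian and SB-TRPO, update a Gaussian policy along a weighted combination of the natural gradients of reward and cost. They differ in how they choose the weights. We show that under hard constraints no choice of weights works in general. For smooth control problems we characterise, up to ties, the regular boundary points to which these updates can converge while the probability of a violation tends to zero. The optimum is often not among them. For a random linear programme in $d$ variables, a successful initialisation and sequence of weights exist with probability exactly $2^{1-d}$, and SB-TRPO with a fixed safety bias never succeeds. The cause is the update of the variance. With a scheduled variance, a trust-region method keeps the violation probability below any prescribed inverse polynomial and has only KKT points as limit points. On convex problems it converges at rate $\tilde O(k^{-1/2})$.

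## 1 Introduction

Many control tasks contain events that must never occur, such as a collision or an exceeded speed limit. The best controller for such a task usually touches its constraints. A learning algorithm must therefore approach the boundary of the safe set, and move along it, while making violations ever rarer.

Wagner, Kanwar and Ong (2025) report that established methods perform poorly in this regime. They propose SB-TRPO, whose updates must achieve a fraction $\beta$ of the best cost reduction available in the trust region. They prove that an idealised update is asymptotically optimal in finite MDPs for every $\beta\in(0,1)$. Their practical algorithm uses gradients and a Gaussian policy with state-independent variance, and for it they prove a one-step improvement guarantee. This leaves open whether that algorithm, or any other rule for balancing the two gradients, finds the best safe controller.

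**Limitations of Existing Analyses.** Convergence theory for constrained policy optimisation mostly treats finite action sets, assumes gradient domination, or holds up to an approximation error. It does not determine what happens when a hard constraint forces the variance to zero. Results on premature variance collapse concern particular update rules, so they leave room for a better rule to succeed.

**Our Approach.** We study all weighting rules at once. When violations are rare, the natural gradient of the cost points almost entirely in the direction of the variance. Each time it moves the mean, it uses up a much larger amount of standard deviation, of which only a finite supply exists. The cost can therefore stop the mean, but can barely steer it.

**Contributions.**

- **Attainable limits.** We give a necessary and, up to ties, sufficient condition for some weighting rule to converge safely to a given boundary point. With a fixed safety bias, no such point is attainable (Theorem 1). For random linear programmes the condition holds with probability $2^{1-d}$ (Corollary 1).
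- **No progress along the boundary.** Runs that stay safe follow the unconstrained gradient flow and stop where it becomes unsafe (Theorem 2). On a two-variable problem they make almost no progress from any initialisation. This persists with diagonal covariances, inexact gradients, and the idealised SB-TRPO update (Theorem 3).
- **A convergent method.** Scheduling the variance removes the obstruction, also on non-convex problems (Theorem 4).

## 2 Related Work

**Trust-Region and Primal–Dual Methods.** CPO (Achiam et al., 2017), TRPO-Lagrangian (Ray et al., 2019), PCPO with KL projection (Yang et al., 2020), NPG-PD (Ding et al., 2020) and CRPO (Xu et al., 2021) all combine natural gradients of reward and cost. For general policy classes, the guarantees of Ding et al. and of Mondal and Aggarwal (2024) contain an approximation error. Recent work studies last iterates (Lu et al., 2026) and stationarity of limits on the boundary of an expected-cost constraint (Fan et al., 2026). Our limits have zero variance and lie outside the policy class.

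**Premature Convergence.** Pajarinen et al. (2019) show that natural gradients can reduce entropy too quickly. They bound the entropy loss, building on Abdolmaleki et al. (2015). In their quadratic example the mean still converges, although slowly. The closest results concern evolution strategies, whose step size can collapse at a constraint or a non-smooth ridge (Arnold and Brauer, 2008; Kramer, 2008; Chotard et al., 2015; Glasmachers, 2020). The phenomenon is thus known for specific adaptation rules. We add a characterisation that covers every multiplier and step-size sequence, for feedback policies and nonlinear dynamics. Wächter and Biegler (2000) prove a class-wide failure of this kind for interior point methods, by a different mechanism.

**Externally Controlled Noise.** Montenegro et al. (2025) learn deterministic constrained policies by training with a fixed noise level, under gradient domination. Usmanova et al. (2024) maintain feasibility with log barriers, using measured constraint values. Our method observes constraints only through the violation probability and its policy gradient (Chen et al., 2022). Its analysis uses the feasible directions of Topkis and Veinott (1967).

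## 3 Problem Formulation

Episodes have $H$ steps, Euclidean states and actions in $\mathbb R^n$. A *scenario* $\omega$ collects the initial condition and the disturbances. It is drawn from a distribution with full support on a compact metric space $\Omega$. For $\theta\in\mathbb R^d$,
$$
s_0=s_0(\omega),\qquad s_{t+1}=f(s_t,a_t,\omega),\qquad a_t=m_\theta(s_t)+\sigma\xi_t ,
$$
where $\xi=(\xi_t)_{t<H}$ is an independent standard Gaussian vector in $\mathbb R^N$, with $N=nH$.

An episode is *unsafe* if one of finitely many constraint functions of its states and actions is positive. Its cost $C\ge0$ is a measurable function of the episode, of polynomial growth, that is positive exactly on unsafe episodes. For $\gamma\in(0,1]$ let
$$
J_r(\theta,\sigma)=\mathbb E\Big[\sum_{t<H}\gamma^t r(s_t,a_t)\Big],\qquad J_c(\theta,\sigma)=\mathbb E[C],\qquad \operatorname{risk}(\theta,\sigma)=\sup_{\omega}\mathbb P[\text{unsafe}\mid\omega].
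$$

We assume that $s_0$ is continuous. The functions $f,m,r$ and the constraint functions have derivatives up to order two in states, actions and $\theta$. These are jointly continuous in all arguments and have polynomial growth in states and actions. The functions $f$, $m_\theta$ and $\nabla_\theta m_\theta$ grow at most linearly. All bounds are uniform in $\omega$ and locally uniform in $\theta$.

Given $\omega$, the episode is determined by $\theta$ and $u=\sigma\xi$. Let $i$ range over the compact set of pairs (constraint, scenario). Write $h_i(\theta,u)$ for the corresponding constraint value, and $h_i(\theta)=h_i(\theta,0)$. We call $\theta$, used without noise, a *controller*. The hard-constrained problem is
$$
\max_\theta\ \bar J(\theta):=J_r(\theta,0)\qquad\text{s.t.}\qquad h_i(\theta)\le0\ \text{ for all } i. \tag{Problem 1}
$$
Feasible controllers are *safe*, and $i$ is *active* at $\theta$ if $h_i(\theta)=0$.

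In the coordinates $(\theta,\log\sigma)$ the Fisher matrix is
$$
F=\operatorname{diag}(G/\sigma^2,\,2n),\qquad G(\theta,\sigma)=\mathbb E_s\big[\nabla_\theta m_\theta(s)^\top\nabla_\theta m_\theta(s)\big],
$$
where $s$ follows the normalised occupancy measure. A controller is *regular* if $G(\theta,0)\succ0$ and $\nabla_uh_i(\theta,0)\ne0$ for all active $i$. Regularity is an open condition. We write
$$
v(\theta,\sigma)=G^{-1}\nabla_\theta J_r,\qquad v(\theta)=v(\theta,0)
$$
for the natural gradient direction of the reward.

**The Class of Updates.** Let $g_r,g_c$ be the gradients of $J_r,J_c$ in $(\theta,\log\sigma)$, and let $\|\Delta\|_F^2=\Delta^\top F\Delta$. Fix any $\delta>0$. A *run* is a sequence $(\theta_k,\sigma_k)$ whose increments $\Delta_k$ in these coordinates satisfy
$$
F\Delta_k=\eta_kg_r-\lambda_kg_c,\qquad \eta_k,\lambda_k\ge0,\qquad \tfrac12\|\Delta_k\|_F^2\le\delta. \tag{Update 1}
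$$
Here $F,g_r,g_c$ are evaluated at iterate $k$. The weights are arbitrary, and may be chosen with full knowledge of the problem. With exact natural gradients, CPO, TRPO-Lagrangian and SB-TRPO produce runs, whatever their cost limits and line searches. So do PCPO with KL projection, NPG-PD and CRPO, provided their steps have bounded Fisher norm.

A run is *$\beta$-biased* if
$$
\langle g_c,\Delta_k\rangle\le-\beta\,\|g_c\|_{F^{-1}}\|\Delta_k\|_F .
$$
The mixing rule of SB-TRPO enforces this inequality, and backtracking preserves it. A run *attains* $\theta^*$ if
$$
(\theta_k,\sigma_k)\to(\theta^*,0)\qquad\text{and}\qquad \operatorname{risk}(\theta_k,\sigma_k)\to0 .
$$

**Discussion.** If any unsafe episode exists, no policy with $\sigma>0$ has zero cost. Attaining the optimum is therefore the appropriate form of last-iterate convergence. When $\Omega$ is finite and $C$ counts or indicates violations, vanishing risk is equivalent to $J_c\to0$.

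## 4 Limits of Natural Gradient Updates

### 4.1 Attainable Controllers

**Example 1.** Take one step with $a\sim\mathcal N(\theta,\sigma^2I_2)$, reward $a_1$, and constraints $2a_1+a_2\le0\le a_1+a_2$. The optimum is the origin. Reward steps move the mean in the direction $(1,0)$, but the points $(-\tau,0)$ with $\tau>0$ are unsafe. The cost gradient would have to steer the mean into the corner. The next theorem shows that it cannot.

**Theorem 1 (Attainable Controllers).** *Let $\theta^*$ be safe and regular, with at least one active constraint and $\nabla\bar J(\theta^*)\neq0$.*

1. *If some run attains $\theta^*$, then $\langle\nabla_\theta h_i(\theta^*),v(\theta^*)\rangle\ge0$ for every active $i$.*
2. *If all these inner products are positive, then some run attains $\theta^*$.*
3. *For every $\beta>0$, no $\beta$-biased run attains $\theta^*$.*

*Proof sketch.* The full proof is in Appendix A.2. If a violation requires noise of size at least $Z\sigma$, with $Z$ large, then $|\nabla_\theta J_c|=O(\partial_\sigma J_c/Z)$. The displacements caused by the cost gradient therefore telescope against the decrease of $\sigma$. Vanishing risk forces $Z\to\infty$, so the mean must arrive in the direction $v(\theta^*)$. A fixed bias makes every step reduce $\sigma$ in proportion to its length, and the mean stops short of the boundary. Part 2 follows from a fixed-point argument. ∎

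The condition differs from optimality. With finitely many active constraints, a KKT point satisfies $\nabla\bar J=\sum_i\mu_i\nabla h_i$ with $\mu\ge0$. Attainability additionally requires $Q\mu\ge0$, where $Q_{ij}=\langle\nabla h_i,G^{-1}\nabla h_j\rangle$.

To measure how restrictive this is, take one step with $a\sim\mathcal N(\theta,\sigma^2I_d)$ and the problem
$$
\max_a\ \langle b,a\rangle\qquad\text{s.t.}\qquad \langle\nu_i,a\rangle\le0\ \ (1\le i\le d),\qquad a\in[-1,1]^d . \tag{Problem 2}
$$
Let $C$ be the indicator of a violation. When the origin is optimal, a run *solves* the problem if $J_c\to0$ and $J_r\to0$.

**Corollary 1 (Random Linear Programmes).** *Draw $b,\nu_1,\dots,\nu_d$ as independent standard Gaussian vectors, and condition on the origin being optimal. A run that solves Problem 2 exists with probability exactly $2^{1-d}$. Almost surely, no $\beta$-biased run solves it for any $\beta>0$.*

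Problem 2 can also be read as an undiscounted $d$-step task with scalar actions. This only rescales $G$. The corollary then applies with the most general state-independent covariance, which is a single number.

### 4.2 Runs That Stay Safe

Theorem 1 concerns the end of a run. If the risk is small throughout, the entire path is determined, even when there is only one constraint.

**Theorem 2 (Stopping at the First Constraint).** *Let $\varphi:[0,T]\to\mathbb R^d$ be a path of regular controllers solving $\dot\varphi=v(\varphi)$, with $\varphi(0)$ safe and $\varphi(T)$ unsafe. There are $\varepsilon,L>0$ such that every run with $\theta_0=\varphi(0)$, $\sigma_0\le\varepsilon$ and risk at most $\varepsilon$ at all iterates satisfies*
$$
\operatorname{dist}\big(\theta_k,\varphi([0,T])\big)\le L\sigma_0\qquad\text{for all }k .
$$

The flow $\varphi$ does not depend on the constraints, and $\bar J$ increases along it. Hence $\bar J(\theta_k)\le\bar J(\varphi(T))+O(\sigma_0)$ for all $k$, however much reward is available further along the boundary. The proof is in Appendix A.4.

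### 4.3 Diagonal Covariances, Inexact Gradients and the Idealised Update

We now allow a separate variance for each action. Take one step with $a\sim\mathcal N(m,\operatorname{diag}(\sigma_1^2,\sigma_2^2))$ and the problem
$$
\max_a\ 2a_1+a_2\qquad\text{s.t.}\qquad \pm(a_1+a_2)\le\phi\, a_2, \tag{Problem 3}
$$
where $0<\phi\le1/4$. The cost is the number of violated constraints. The optimal safe reward is $0$, so the optimality gap is $\operatorname{gap}=-J_r$. Runs are defined by Update 1 in the coordinates $(m,\log\sigma_1,\log\sigma_2)$.

We also consider *idealised updates*. These maximise $J_r(\pi)$ exactly over this policy class, subject to $D_{\rm KL}(\pi_k\|\pi)\le\delta$ and some feasible upper bound on $J_c(\pi)$. The idealised SB-TRPO update has this form for every $\beta$.

**Theorem 3 (No Progress While Safe).** *Let $p\in(0,1/2)$ and $\varepsilon,\delta>0$. For all sufficiently small $\phi$, every run with $J_c\le p$ at iterates $k,\dots,l$ satisfies*
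$$
\operatorname{gap}_l\ge(1-\varepsilon)\operatorname{gap}_k>0 .
$$
*There are constants $\kappa(p,\delta)>0$ and $\delta_0(p)>0$ such that the same conclusion holds*

1. *if $F^{-1}g_r$ and $F^{-1}g_c$ have arbitrary errors of relative Fisher norm at most $\kappa$;*
2. *for idealised updates with $\delta\le\delta_0$.*

Both versions of SB-TRPO are monotone in cost on this problem, since the surrogate is exact for a single step. Started anywhere with $J_c\le p$, they never close more than a fraction $\varepsilon$ of the gap. In particular, the optimality theorem of Wagner et al. does not extend to Gaussian policies. The proof is in Appendix A.5.

## 5 Method

The results above locate the obstruction in the update of $\sigma$. We therefore prescribe $\sigma$ and take a trust-region step in the mean alone. Let $C$ be the indicator of an unsafe episode. Fix $q\ge1$ and set
$$
\sigma_k=\frac{\log^2k}{\sqrt k},\qquad t_k=\frac{\log k}{k},\qquad p_k=k^{-q}.
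$$
Put $\theta_{k+1}=\theta_k+\Delta$, where $\Delta$ is any solution of
$$
\max_\Delta\ \langle\nabla_\theta J_r,\Delta\rangle\quad\text{s.t.}\quad J_c+\langle\nabla_\theta J_c,\Delta\rangle\le\Big(1-\frac{2q}k\Big)p_k,\qquad\Delta^\top G\Delta\le t_k^2. \tag{Update 2}
$$
All quantities are evaluated at $(\theta_k,\sigma_k)$. The subproblem has the same form as those of CPO and SB-TRPO.

**Theorem 4 (Convergence with Scheduled Variance).** *Let $\Omega$ be finite, and let the set $K$ of safe controllers be compact and consist of regular controllers. Assume that at each $\theta\in K$ some direction $w$ satisfies $\langle\nabla_\theta h_i(\theta),w\rangle<0$ for all active $i$. Let $h_i(\theta^\circ)<0$ for all $i$, and start Update 2 from $\theta_{k_0}=\theta^\circ$ with $k_0$ sufficiently large.*

1. *Every subproblem is feasible, and $\theta_k\in K$ and $J_c(\theta_k,\sigma_k)\le k^{-q}$ for all $k\ge k_0$.*
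2. *Every accumulation point of $(\theta_k)$ is a KKT point of Problem 1.*
3. *If $\bar J$ is concave and every $h_i(\cdot)$ is convex, then $\max_K\bar J-J_r(\theta_k,\sigma_k)=O(\log^4k/\sqrt k)$.*

*Proof sketch.* The full proof is in Appendix B. A direction that strictly satisfies the linearised constraints enlarges the set of safe noise vectors. By Gaussian isoperimetry it reduces the violation probability enough to be feasible in Update 2. The update thus does as well as a feasible-direction method that knows the functions $h_i$. ∎

In particular, Update 2 solves almost every instance in Corollary 1.

## 6 Discussion

Wagner et al. observe that varying $\beta$ trades reward against safety, although in finite MDPs every $\beta\in(0,1)$ gives the same idealised limit. Theorem 1 offers a possible explanation: a fixed bias exhausts the variance before the mean reaches the boundary. We have not tested whether this effect dominates in their benchmarks.

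**Conclusion.** For Gaussian policies with learned variance, no rule for weighting the two natural gradients solves hard-constrained problems in general. Controlling the variance separately is enough to restore convergence.

**Limitations.** The negative results do not cover entropy bonuses, full covariance matrices, or methods such as PPO that do not follow natural gradients. Regularity excludes a singular $G$, and hence overparameterised networks. For infinite $\Omega$, vanishing risk is stronger than vanishing expected cost. Theorem 1 concerns limits, and does not prevent a run from passing near the optimum after an unsafe phase. Apart from Theorem 3, gradients are exact.

## A Supplementary Materials for Section 4

Throughout, $\Phi$ is the standard normal distribution function and $\Theta$ is a compact set of regular controllers. Constants $L$ may depend on the problem, on $\Theta$ and on $\delta$, and may change from line to line.

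By linear growth, $|s_t|+|a_t|\le L(1+|u|)$. Dominated convergence then shows that $J_r$ is $C^2$ and $G$ is $C^1$ on $\mathbb R^d\times\mathbb R$. Since $J_r$ is even in $\sigma$, there is $\bar\sigma>0$ such that on $\Theta\times[0,\bar\sigma]$,
$$
|\partial_\sigma J_r|\le L\sigma,\qquad \|G^{-1}\|\le L,\qquad v\text{ is Lipschitz}.
$$
In particular, a step from such a point satisfies $|\theta_{k+1}-\theta_k|\le L\sigma_k\|\Delta_k\|_F$.

For $\sigma>0$, the density of the action sequence has locally uniform Gaussian tails. Thus $J_c$ is $C^2$ there, and its derivatives are given by the likelihood-ratio formulas.

### A.1 Auxiliary Lemmas

Define the *margin*
$$
\rho(\theta)=\min\big\{1,\ \inf\{|u|:h_i(\theta,u)>0\text{ for some }i\}\big\}.
$$
A controller with positive margin is safe.

**Lemma 1.** *For every $Z>0$ there is $\varepsilon>0$ such that $\theta\in\Theta$, $0<\sigma\le\varepsilon$ and $\operatorname{risk}(\theta,\sigma)\le\varepsilon$ imply $\rho(\theta)\ge Z\sigma$.*

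*Proof.* Otherwise, compactness gives $\theta_k\to\theta$, $\sigma_k\to0$, $i_k\to i$ and $x_k\to x$, with $|x_k|\le Z$, such that $h_{i_k}(\theta_k,\sigma_kx_k)>0$ and the risk tends to zero. Then $h_i(\theta)\ge0$.

If $h_i(\theta)>0$, every fixed $\xi$ violates constraint $i_k$ for large $k$. If $h_i(\theta)=0$, then $w=\nabla_uh_i(\theta,0)\ne0$ and
$$
\frac{h_{i_k}(\theta_k,\sigma_k\xi)-h_{i_k}(\theta_k,\sigma_kx_k)}{\sigma_k}\to\langle w,\xi-x\rangle .
$$
So every $\xi$ in an open half-space violates $i_k$ for large $k$. In both cases, Fatou's lemma contradicts vanishing risk. ∎

**Lemma 2.** *If $\theta\in\Theta$, $Z\ge\sqrt{2N}$ and $\rho(\theta)\ge Z\sigma>0$, then*
$$
\sigma\,\partial_\sigma J_c\ge NJ_c\ge0,\qquad|\nabla_\theta J_c|\le\frac LZ\,\partial_\sigma J_c .
$$

*Proof.* The likelihood-ratio formulas are
$$
\sigma\,\partial_\sigma J_c=\mathbb E\big[C(|\xi|^2-N)\big],\qquad \sigma\nabla_\theta J_c=\mathbb E\Big[C\sum_t\nabla_\theta m_\theta(s_t)^\top\xi_t\Big].
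$$
On the event $C>0$ we have $|\xi|\ge Z$, so $|\xi|^2-N\ge|\xi|^2/2\ge N$. On the same event, using $\sigma\le1/Z$,
$$
\Big|\sum_t\nabla_\theta m_\theta(s_t)^\top\xi_t\Big|\le L(1+\sigma|\xi|)|\xi|\le\frac{2L}Z|\xi|^2 .
$$
Multiply by $C$ and take expectations. ∎

**Lemma 3.** *Let $Z\ge\sqrt{2N}$, $\theta_j\in\Theta$, $\sigma_j\le\bar\sigma$ and $\rho(\theta_j)\ge Z\sigma_j$. For any $\eta_j,\lambda_j\ge0$, put $\alpha_j=\eta_j\sigma_j^2$ and $y_j=\lambda_j\sigma_j\partial_\sigma J_c/(2n)\ge0$. The step $F^{-1}(\eta_jg_r-\lambda_jg_c)$ has the form*
$$
\theta_{j+1}=\theta_j+\alpha_jv(\theta_j,\sigma_j)-D_j,\qquad\log\frac{\sigma_{j+1}}{\sigma_j}=e_j-y_j,
$$
*with $|e_j|\le L\alpha_j$ and $|D_j|\le L\sigma_jy_j/Z$. If the hypotheses hold for the iterates $k\le j<l$ of a run, then*
$$
\sum_{k\le j<l}|D_j|\le\frac LZ\Big(\sigma_k+\sum_{k\le j<l}\alpha_j\sigma_j\Big). \tag{1}
$$

*Proof.* We have $D_j=\lambda_j\sigma_j^2G^{-1}\nabla_\theta J_c$ and $e_j=\eta_j\sigma_j\partial_\sigma J_r/(2n)$. The one-step bounds follow from Lemma 2 and $|\partial_\sigma J_r|\le L\sigma$.

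In a run, the trust region gives $|e_j-y_j|\le B:=\sqrt{\delta/n}$. Hence $\sigma_{j+1}-\sigma_j=c_j\sigma_j(e_j-y_j)$ for some $c_j\in[e^{-B},e^B]$. Therefore
$$
e^{-B}\sigma_jy_j\le\sigma_j-\sigma_{j+1}+e^BL\alpha_j\sigma_j .
$$
Summing over $j$ proves (1). ∎

### A.2 Proof of Theorem 1

Let $\Theta$ be a small closed ball around $\theta^*$, and let $v^*=v(\theta^*)\ne0$. An active constraint with $\nabla_uh_i\ne0$ yields a non-empty open set of unsafe pairs (scenario, action sequence). Hence $J_c>0$ whenever $\sigma>0$.

Suppose that a run attains $\theta^*$. Lemma 1 gives $\rho(\theta_k)/\sigma_k\to\infty$. Let $i$ be active and $w=\nabla_uh_i(\theta^*,0)$. For each fixed $Z$ and all large $k$,
$$
0\ge h_i(\theta_k,Z\sigma_kw)=h_i(\theta_k)+Z\sigma_k\big(|w|^2+o(1)\big).
$$
Since $Z$ is arbitrary,
$$
h_i(\theta_k)/\sigma_k\to-\infty. \tag{2}
$$

**Part 1.** Put $A_{k,l}=\sum_{k\le j<l}\alpha_j$. By (1) and $v(\theta_j,\sigma_j)\to v^*$, there are numbers $\varepsilon_k\to0$ such that, for all large $k$ and all $l>k$,
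$$
|\theta_l-\theta_k-A_{k,l}v^*|\le\varepsilon_k(A_{k,l}+\sigma_k).
$$
The iterates are bounded and $v^*\ne0$, so $A_k=\lim_lA_{k,l}$ is finite. Letting $l\to\infty$ gives
$$
\theta_k-\theta^*=-A_kv^*+o(A_k+\sigma_k).
$$
Consequently, for active $i$,
$$
h_i(\theta_k)=-A_k\langle\nabla_\theta h_i(\theta^*),v^*\rangle+o(A_k+\sigma_k).
$$
If the inner product were negative, we would have $h_i(\theta_k)\ge-o(\sigma_k)$. This contradicts (2).

**Part 3.** Suppose that the attaining run is $\beta$-biased. Let $x_k=\log(\sigma_{k+1}/\sigma_k)$ and $\Gamma_k=\sigma_k\partial_\sigma J_c$. By Lemma 2, $\Gamma_k>0$ for large $k$, and
$$
\langle g_c,\Delta_k\rangle=\Gamma_k\big(x_k+o(1)\|\Delta_k\|_F\big),\qquad\|g_c\|_{F^{-1}}\ge\Gamma_k/\sqrt{2n}.
$$
The bias condition therefore gives $x_k\le-\beta\|\Delta_k\|_F/(2\sqrt{2n})$ for large $k$. Since $|x_k|\le B$,
$$
|\theta_{k+1}-\theta_k|\le L\sigma_k\|\Delta_k\|_F\le\frac{L}\beta(\sigma_k-\sigma_{k+1}).
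$$
Summation yields $|\theta_k-\theta^*|\le L\sigma_k/\beta$. So $h_i(\theta_k)=O(\sigma_k)$ for active $i$, which contradicts (2).

**Part 2.** Let $\varphi$ be the local solution of $\dot\varphi=v(\varphi)$ with $\varphi(0)=\theta^*$. There is $c>0$ such that $h_i(\varphi(-\tau))\le-c\tau$ for all $i$ and all small $\tau>0$. For $i$ in a neighbourhood of the compact active set, this follows from the strict inequalities and $h_i(\theta^*)\le0$. For the other indices, $h_i(\theta^*)$ is negative and bounded away from zero.

For $k\ge k_0$, set
$$
\sigma_k=k^{-3/2},\qquad\alpha_k=\frac1k-\frac1{k+1},\qquad \mathcal B_k=\{\theta:|\theta-\varphi(-1/k)|\le\sigma_k\}.
$$
For large $k_0$ there is $c'>0$ with $\rho\ge c'/k$ on $\mathcal B_k$. Thus Lemma 3 applies there with $Z=c'\sqrt k$.

For $\theta\in\mathcal B_k$, take $\eta_k=\alpha_k/\sigma_k^2$ and choose $\lambda_k(\theta)$ so that
$$
y_k=e_k+\tfrac32\log(1+1/k).
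$$
Since $e_k=O(k^{-2})$ and $\partial_\sigma J_c>0$, this multiplier is positive and continuous in $\theta$. The resulting step sends $\sigma_k$ to $\sigma_{k+1}$, and $|D_k(\theta)|=O(k^{-3})$.

Define a map $\Psi$ on $\prod_{k\ge k_0}\mathcal B_k$ by
$$
\Psi\big((\theta_j)_j\big)_k=\theta^*-\sum_{j\ge k}\big(\alpha_jv(\theta_j,\sigma_j)-D_j(\theta_j)\big).
$$
The $j$th summand differs from $\varphi(-1/(j+1))-\varphi(-1/j)$ by $O(j^{-3})$. Hence the $k$th component lies within $O(k^{-2})$ of $\varphi(-1/k)$, and belongs to $\mathcal B_k$ when $k_0$ is large. The series converge uniformly, so $\Psi$ is continuous in the product topology.

By the Schauder–Tychonoff theorem, a continuous self-map of a non-empty compact convex subset of a Hausdorff locally convex space has a fixed point. A fixed point of $\Psi$ satisfies the equation in Update 1. Its steps have Fisher norm $O(k^{-1/2})$, so it is a run for large $k_0$. It converges to $(\theta^*,0)$, and its risk is at most $\mathbb P[|\xi|\ge c'\sqrt k]\to0$. ∎

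### A.3 Proof of Corollary 1

Here $G=I$ and $v=b$. Almost surely $b=\sum_i\mu_i\nu_i$ for a unique $\mu$ with non-zero entries, and the origin is optimal exactly when $\mu>0$.

If a run solves the problem, then $J_c\to0$ forces $-\langle\nu_i,\theta_k\rangle/\sigma_k\to\infty$ for each $i$. Since also $J_r=\sum_i\mu_i\langle\nu_i,\theta_k\rangle\to0$, we obtain $\theta_k\to0$ and $\sigma_k\to0$. So solving is equivalent to attaining the origin. Theorem 1 excludes biased runs. It also shows that, almost surely, a solving run exists exactly when $Ab>0$, where $A$ has rows $\nu_i$.

By rotation and scaling we may take $b$ to be the first basis vector. Then $x=Ab$ is the first column of $A$. Let $w$ be a unit normal to the other columns, with a uniformly random sign. It is uniform on the sphere and independent of $x$. The equation $A^\top\mu=b$ gives $\mu=w/\langle w,x\rangle$.

The event $\mu>0$ requires all entries of $w$ to have the same sign and $\langle w,x\rangle$ to share it. This has probability $2^{1-d}\cdot\frac12$. The event that $\mu>0$ and $x>0$ occurs exactly when the entries of $w$ have the same sign and $x>0$. This has probability $2^{1-d}\cdot2^{-d}$. The ratio is $2^{1-d}$. ∎

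### A.4 Proof of Theorem 2

The path is not constant, so $v$ does not vanish on it. Extend it to $[0,T+\tau]$, and let $\Theta$ be its closed $\varrho$-neighbourhood. Choose $\tau,\varrho,\bar\sigma>0$ so small that:

- $\Theta$ consists of regular controllers;
- $|v|$ is bounded below on $\Theta\times[0,\bar\sigma]$;
- every point within $\varrho$ of $\varphi([T,T+\tau])$ is unsafe.

Let $T_k=\sum_{j<k}\alpha_j$ and $E_k=|\theta_k-\varphi(T_k)|$. We prove by induction that
$$
T_k\le T,\qquad\sigma_k\le L_1\sigma_0,\qquad E_k\le L_2\sigma_0 .
$$
The constants $L_1,L_2$ are fixed below, and $\varepsilon$ is chosen after them.

Assume the claim up to index $k$. For small $\varepsilon$, Lemma 1 allows us to apply Lemma 3 with $Z=\sqrt{2N}$ at all $j\le k$. Since $y_j\le B+L\alpha_j$,
$$
\alpha_j|v(\theta_j,\sigma_j)|\le|\theta_{j+1}-\theta_j|+|D_j|\le L\sigma_j(1+\alpha_j).
$$
For small $\varepsilon$ this gives $\alpha_j\le L\sigma_j$, and hence $T_{k+1}\le T+\tau$. The bound on $e_j$ gives $\sigma_{k+1}\le e^{L(T+\tau)}\sigma_0$, which defines $L_1$.

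Lipschitz continuity of $v$ yields
$$
E_{j+1}\le(1+L\alpha_j)E_j+L\alpha_j(\alpha_j+\sigma_j)+|D_j| .
$$
By (1), the last two terms sum over $j\le k$ to at most $L\sigma_0$, with a constant independent of $L_2$. Thus $E_{k+1}\le Le^{L(T+\tau)}\sigma_0$, which defines $L_2$.

For small $\varepsilon$ we have $E_{k+1}\le\varrho$, so $\theta_{k+1}\in\Theta$. By Lemma 1 it is safe. This excludes $T_{k+1}\in[T,T+\tau]$ and completes the induction. ∎

### A.5 Proof of Theorem 3

In this proof, subscripts $1,2$ denote coordinates. Put
$$
\zeta=-\Phi^{-1}(p),\qquad B=\max\{1,\sqrt\delta\},\qquad M=6e^B(1+4/\zeta),\qquad\kappa=\frac1{3+Me^B}.
$$
We show that
$$
V=m_1+2m_2-M(\sigma_1+\sigma_2)
$$
never decreases and is close to the gap.

**A linear functional.** Fix a policy with $J_c\le p$, and let $\hat\sigma=\max\{\sigma_1,\sigma_2\}$. Represent a tangent vector by $(w,x)$, where $m_i$ changes by $\sigma_iw_i$ and $\log\sigma_i$ changes by $x_i$. Its squared Fisher norm is $|w|^2+2|x|^2$. For arbitrary $c_1,c_2\in[e^{-B},e^B]$, define
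$$
\Lambda(w,x)=\sigma_1w_1+2\sigma_2w_2-M\sum_ic_i\sigma_ix_i .
$$
Then $|\Lambda(\Delta)|\le\hat\sigma\|\Delta\|_F/\kappa$ for all $\Delta$. We claim that
$$
\Lambda(\Delta)\ge\hat\sigma\|\Delta\|_F\qquad\text{whenever }\Delta=F^{-1}(\eta g_r-\lambda g_c),\quad\eta,\lambda\ge0. \tag{3}
$$
By the triangle inequality, it suffices to check the reward and each constraint separately.

For the reward, $w=(2\sigma_1,\sigma_2)$ and $x=0$. Thus $\Lambda=2(\sigma_1^2+\sigma_2^2)\ge\hat\sigma|w|$.

The constraint normals are $\nu=(1,1-\phi)$ and $\nu=-(1,1+\phi)$. For either one, let
$$
s^2=\sum_i\nu_i^2\sigma_i^2,\qquad z=-\langle\nu,m\rangle/s,\qquad \chi_i=\nu_i\sigma_i/s .
$$
The violation probability is $\Phi(-z)\le p$, so $z\ge\zeta$. Its negated natural gradient is $\Phi'(z)$ times the vector with $w_i=-\chi_i$ and $x_i=-z\chi_i^2/2$. This vector has norm at most $1+z$. Since $\phi\le1/4$, a coordinate with $\sigma_i=\hat\sigma$ has $\chi_i^2\ge\nu_i^2/|\nu|^2\ge1/3$. On this vector, therefore,
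$$
\Lambda\ge-3\hat\sigma+Me^{-B}\hat\sigma z/6=\hat\sigma(z-3+4z/\zeta)\ge\hat\sigma(1+z).
$$
This proves (3). Together with the upper bound on $|\Lambda|$, it shows that $\Lambda\ge0$ on every vector within Fisher distance $\kappa\|\Delta\|_F$ of such a $\Delta$.

**Gradient steps.** A step $(w,x)$ in the trust region has $|x_i|\le B$. It changes $V$ by exactly $\Lambda(w,x)$, with $c_i=(e^{x_i}-1)/x_i$ (and $c_i=1$ if $x_i=0$). This change is non-negative, also when the two natural gradients have relative errors at most $\kappa$.

**Idealised steps.** Let $(m',\sigma')$ be the new policy, and put $w_i=(m_i'-m_i)/\sigma_i'$ and $x_i=\log(\sigma_i'/\sigma_i)$. Then
$$
D_{\rm KL}=\sum_i\Big(x_i+\tfrac12\big(e^{-2x_i}+w_i^2-1\big)\Big)\le\delta .
$$
So $\|(w,x)\|_F=O(\sqrt\delta)$ as $\delta\to0$, with an absolute constant.

The Fritz John conditions at the new policy give $\eta g_r-\lambda g_c=\mu\nabla D_{\rm KL}$, where $\eta,\lambda,\mu\ge0$ are not all zero. If $\mu=0$, the variance coordinates force $\lambda=0$, and then $\eta=0$. So we may take $\mu=1$.

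The natural gradient of $D_{\rm KL}$ at the new policy is $(w,\tilde x)$, where
$$
\tilde x_i=\tfrac12\big(1-e^{-2x_i}-w_i^2\big)=x_i+O(x_i^2+w_i^2).
$$
Thus $(w,x)$ lies within relative distance $O(\sqrt\delta)$ of a vector covered by (3) at the new policy. For $\delta\le1$ the constant $\kappa$ depends only on $p$. Hence this distance is at most $\kappa$, and $|x_i|\le B$, when $\delta\le\delta_0(p)$. The change in $V$ is $\Lambda(w,x)$, formed with $\sigma'$ and $c_i=(1-e^{-x_i})/x_i$. It is again non-negative.

**Comparison with the gap.** If $J_c\le p$, then $|m_1+m_2|\le\phi m_2$. Both constraints satisfy
$$
-\langle\nu,m\rangle\ge\zeta s\ge\zeta(\sigma_1+\sigma_2)/2 .
$$
Adding the two inequalities gives $\sigma_1+\sigma_2\le2\phi m_2/\zeta$. Hence $m_2>0$ and
$$
|\operatorname{gap}-m_2|\le2\phi m_2,\qquad|V-m_2|\le\phi(1+2M/\zeta)m_2 .
$$
Since $M$ does not depend on $\phi$, the ratio $V/\operatorname{gap}$ tends to $1$ uniformly as $\phi\to0$. Monotonicity of $V$ proves the theorem. ∎

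## B Supplementary Materials for Section 5

Let $\Theta$ be a compact neighbourhood of $K$ consisting of regular controllers. In the next two lemmas $k$ is large, $\sigma=\sigma_k$, and $\theta\in K$ satisfies $J_c(\theta,\sigma_k)\le p_k$. All estimates are uniform in $\theta$.

**Lemma 4.** *If $\Delta^\top G\Delta\le t_k^2$, then*
$$
J_c(\theta+\Delta,\sigma_k)=J_c(\theta,\sigma_k)+\langle\nabla_\theta J_c,\Delta\rangle+o(p_k/k).
$$

*Proof.* For $\ell\in\{1,2\}$, the likelihood-ratio formula writes $\nabla_\theta^\ell J_c$ as $\mathbb E[CS_\ell]$. Here $|S_\ell|$ is at most $\sigma^{-\ell}(1+|\xi|)^\ell$ times a polynomial in $\sigma|\xi|$.

Split the expectation at $|\xi|^2=M\log k$, for a large constant $M$. The inner part is at most $L(\sqrt{\log k}/\sigma_k)^\ell J_c$. By Cauchy–Schwarz and the Gaussian tail bound, the outer part is at most $L\sigma_k^{-\ell}p_k$. Thus, throughout $\Theta$,
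$$
\|\nabla_\theta^\ell J_c\|\le L\big(\sqrt{\log k}/\sigma_k\big)^\ell(J_c+p_k).
$$
We have $|\Delta|\sqrt{\log k}/\sigma_k=O(1/\sqrt{k\log k})$. The case $\ell=1$ and Grönwall's inequality give $J_c=O(p_k)$ along the segment from $\theta$ to $\theta+\Delta$. The case $\ell=2$ then bounds the Taylor remainder by $O(p_k/(k\log k))$. ∎

Let $\varepsilon_k=\sigma_k\log^2k$. Call $w$ *admissible* at $(\theta,k)$ if $w^\top Gw\le1$ and
$$
h_i(\theta)+\langle\nabla_\theta h_i(\theta),w\rangle\le-\varepsilon_k\qquad\text{for all }i .
$$

**Lemma 5.** *If $w$ is admissible, then $t_kw$ is feasible in Update 2.*

*Proof.* Fix a scenario. Let $S$ be the set of $\xi$ with $|\xi|\le\log k$ that produce a safe episode under $\theta$. Take $u\in\sigma_kS$ and $|u'|\le t_k\sigma_k$. For each constraint $i$ of this scenario, Taylor expansion gives
$$
\begin{aligned}
h_i(\theta+t_kw,u+u')&=h_i(\theta,u)+t_k\langle\nabla_\theta h_i(\theta),w\rangle+O(t_k\sigma_k\log k)\\
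&\le(1-t_k)h_i(\theta,u)-t_k\varepsilon_k+O(t_k\sigma_k\log k)\le0 .
\end{aligned}
$$
So the $t_k$-neighbourhood of $S$ is safe under $\theta+t_kw$.

The Gaussian isoperimetric inequality (Borell, 1975) states that the $t$-neighbourhood of a Borel set of Gaussian measure $\Phi(z)$ has measure at least $\Phi(z+t)$. We have $(\log\Phi)'\ge1/2$ on $(-\infty,0]$. A complement of measure at most $1/2$ therefore shrinks at least by the factor $e^{-t/2}$.

The complement of $S$ has measure at most $\mathbb P[\text{unsafe}\mid\omega]+o(p_k/k)$. This is below $1/2$ because $\Omega$ is finite. Averaging over scenarios gives
$$
J_c(\theta+t_kw,\sigma_k)\le e^{-t_k/2}p_k+o(p_k/k).
$$
Since $kt_k\to\infty$, Lemma 4 shows that the linearised cost is at most $(1-2q/k)p_k$ for large $k$. ∎

### Proof of Theorem 4

**Part 1.** At each point of $K$, a small multiple of the assumed direction makes all linearised constraints strict. By compactness there is $c>0$ such that, for large $k$, every $\theta\in K$ has a vector $w^0$ with
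$$
(w^0)^\top Gw^0\le1,\qquad h_i(\theta)+\langle\nabla_\theta h_i(\theta),w^0\rangle\le-c\quad\text{for all }i .
$$
Since $h_i(\theta)\le0$, the vector $(\varepsilon_k/c)w^0$ is admissible.

The claim holds at a large $k_0$ because $\rho(\theta^\circ)>0$. Suppose it holds at $k$. Lemma 5 shows that the subproblem is feasible, and Lemma 4 gives
$$
J_c(\theta_{k+1},\sigma_k)\le(1-q/k)p_k\le p_{k+1}.
$$
The step has length $O(t_k)$, so $\theta_{k+1}\in\Theta$. As $\Omega$ is finite, the risk is $O(p_k)$, and Lemma 1 gives $\rho(\theta_{k+1})\ge\sqrt{2N}\sigma_k$. Hence $\theta_{k+1}\in K$. By Lemma 2, decreasing $\sigma_k$ to $\sigma_{k+1}$ does not increase $J_c$.

**Part 2.** We have $|\nabla_\theta J_r-\nabla\bar J|\le L\sigma_k$ and $t_k\le\sigma_k$. Optimality of the step and Lemma 5 therefore give
$$
\bar J(\theta_{k+1})-\bar J(\theta_k)\ge t_k\big(\langle\nabla\bar J(\theta_k),w\rangle-L\sigma_k\big) \tag{4}
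$$
for every admissible $w$. With $w=(\varepsilon_k/c)w^0$, the right side is at least $-Lt_k\varepsilon_k$, which is summable.

Suppose that an accumulation point $\bar\theta$ is not a KKT point. Farkas' lemma gives a direction that increases $\bar J$ and increases no active $h_i$, to first order. Add a small multiple of the direction assumed in the theorem, and scale the result down. We obtain a vector $w$, a ball $U$ around $\bar\theta$, and $c'>0$ with the following property: for large $k$ with $\theta_k\in U$, the vector $w$ is admissible and the right side of (4) is at least $c't_k$.

Since $\bar J$ is bounded on $K$, it follows that $\sum_{k:\theta_k\in U}t_k<\infty$. The steps that start in $U$ thus have finite total length. After a sufficiently late visit close to $\bar\theta$, the iterates can no longer leave $U$. This contradicts $\sum_kt_k=\infty$.

**Part 3.** Let $\theta^*$ be optimal, and set
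$$
\hat\theta_k=\theta^*+M\varepsilon_k(\theta^\circ-\theta^*),\qquad w=c_0(\hat\theta_k-\theta_k).
$$
Choose $c_0\in(0,1]$ so small that $c_0(\theta-\theta')$ has $G$-norm at most $1$ for all $\theta,\theta'\in K$. For large $M$, and $k$ with $M\varepsilon_k\le1$, convexity gives
$$
h_i(\theta_k)+\langle\nabla_\theta h_i(\theta_k),w\rangle\le c_0h_i(\hat\theta_k)\le c_0M\varepsilon_kh_i(\theta^\circ)\le-\varepsilon_k .
$$
So $w$ is admissible.

Let $R_k=\bar J(\theta^*)-\bar J(\theta_k)$. Concavity and (4) yield
$$
R_{k+1}\le(1-c_0t_k)R_k+Lt_k\varepsilon_k .
$$
For large $k$ we have $c_0t_k/2\ge1/k$ and $\varepsilon_{k+1}\ge(1-1/k)\varepsilon_k$. Induction then gives $R_k\le M'\varepsilon_k$ for a sufficiently large $M'\ge2L/c_0$. Finally, $|J_r(\theta_k,\sigma_k)-\bar J(\theta_k)|\le L\sigma_k^2$ and $\varepsilon_k=\log^4k/\sqrt k$. ∎
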